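# Frozen Representations Are Universal for Transfer under the Point-wise Linear Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for representational transfer in reinforcement learning start from a structural model of the tasks, usually low rank. We show that none is needed. Fix arbitrary source MDPs, and consider all targets in their point-wise linear span, with new state rewards and any initial distribution. Suppose some learner solves these targets in few episodes, even one that knows the sources exactly and has unlimited computation. We prove that a linear head on a frozen feature map then solves them too, with polynomial overhead. Both costs are governed by one quantity, the *control capacity* of the sources. When the best sample complexity is polynomial in the accuracy, deployment takes polynomial time. The features can then also be pre-trained from generative access, provided that the tasks share one default action. Without that proviso, pre-training can require exponentially many queries.

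## 1 Introduction

A common way to reuse experience in reinforcement learning (RL) is to compute features from source tasks, freeze them, and fit only a linear head in the target task. This is a severe restriction. An agent could instead fine-tune, keep a full model of the sources, or plan in that model. We ask what the restriction costs:

> *If transfer is possible by some method, is it possible with frozen features?*

Existing theory does not address this question, because it assumes at the outset that the tasks are linear in a small unknown representation. The closest result is due to Agarwal et al. (2023). They introduced the *point-wise linear span*, under which the target kernel is a combination of source kernels with coefficients that depend arbitrarily on the next state. They proved that frozen features transfer when, in addition, all tasks are low-rank MDPs with common features and every feature direction is reachable.

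The span condition makes sense for any MDPs. We show that it is rich enough to force the remaining structure: learnability of the span implies that a good representation exists. Our **main contributions** are as follows.

- **Universality:** For arbitrary sources, frozen features with a linear head are within a polynomial of the best possible learner (Theorem 1). We assume no rank bound, common features, reachability or coverage.
- **A characterization:** The span is learnable exactly when one measure of small mass nearly dominates the effect of every action on the next-state distribution (Theorems 2 and 3). Value functions need not have any low-dimensional approximation.
- **Pre-training:** If the tasks agree on one action, such as quitting, restarting or doing nothing, the features can be learned from generative access. The target cost does not depend on the size of the model class (Theorem 5).
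- **A lower bound:** Without such an action, pre-training can fail even when the capacity is at most 2 (Theorem 4).

These are polynomial equivalences, and the polynomials have large degree. For low-rank MDPs, our rates are worse than the $\sqrt T$ regret of Agarwal et al. (2023).

### 1.1 Related Work

| | Structure assumed of the sources | Task relatedness | Guarantee in the target |
|---|---|---|---|
| Cheng et al. (2022) | Common low-rank features, reachable observations | Span, constant coefficients | Linear-MDP rates |
| Agarwal et al. (2023) | Common low-rank features, reachable features | Point-wise span | Linear-MDP rates |
| Sam et al. (2024) | Low Tucker rank | Span of latent factors | $\sqrt T$ regret |
| Theorem 1 (known sources) | None | Point-wise span | Polynomial in the optimum |
| Theorem 5 (unknown sources) | Span is polynomially learnable | Point-wise span, one shared action | Polynomial |

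**Transfer with structured sources.** Bose et al. (2024) and Ishfaq et al. (2024) study offline transfer in low-rank MDPs. Chai et al. (2025) treat low-rank plus sparse kernels, and Chen et al. (2026) treat task shifts under kernel function approximation. Zheng et al. (2026) ask whether one representation can serve all rewards. Tang et al. (2026) build advantage features for reward transfer under fixed dynamics. We know of no earlier result that derives a representation from learnability alone.

**Capacity and coverability.** Control capacity is a smoothed, action-centered version of pushforward coverability (Xie and Jiang, 2021; Amortila et al., 2024b). Amortila et al. (2024b) use that condition as a sufficient one for RL under latent dynamics, through an approximate linear embedding relative to a finite value class. Related quantities appear in bandits with mediator feedback (McMahan and Streeter, 2009; Eldowa et al., 2024), and in information theory as smooth max-information (Berta et al., 2011).

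**Techniques.** Our features are landmark embeddings in the sense of Tosh et al. (2021). Centering at a reference action comes from semiparametric bandits (Greenewald et al., 2017). We optimize by policy search by dynamic programming (Bagnell et al., 2003) over a policy cover (Misra et al., 2020). The analysis uses a truncated MDP, as in Golowich et al. (2024). The regression step is a variant of disagreement-based regression (Amortila et al., 2024a).

## 2 Preliminaries

The state space $\mathcal S$ is finite, and no bound depends on its size. The action set $\mathcal A$ has size $A\ge2$. The *sources* are arbitrary Markov kernels $P_1,\dots,P_K$ from $\mathcal S\times\mathcal A$ to $\mathcal S$. Step-dependent sources are covered by including the step in the state. Fix a horizon $H$ and a number $\bar\alpha\ge1$.

**Definition 1 (Target).** A target is an MDP with any initial distribution $d_0$ and with Markov kernels
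$$P^\star_h(y\mid s,a)=\sum_{k=1}^K\alpha_{k;h}(y)\,P_k(y\mid s,a),\qquad \|\alpha_h(y)\|_1\le\bar\alpha,\qquad 0\le h<H .$$
Its reward at step $h$ is $r_h(s_h,a_h)+u_h(s_{h+1})$. Both terms are nonnegative, and their total along any sequence of states and actions is at most 1. The learner knows $d_0$ and $r$, but not $\alpha$ or $u$. It observes $u_h(s_{h+1})$ on arrival.

The condition on $P^\star_h$ is the point-wise linear span, written for kernels. Agarwal et al. (2023) have no unknown reward $u$. If observations carry one irrelevant fair bit and $H,\bar\alpha\ge2$, our characterization also holds with $u\equiv0$ (Remark 1 in Appendix A).

We write $d_h^\pi$ for the law of $s_h$ under policy $\pi$ in the target, $\mathbb E_\pi$ for the corresponding expectation, and $V^\pi$, $V^\star$ for values. The symbol $\mathbf E$ averages over a learner's entire run, including any random features.

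**Definition 2 (Optimal transfer complexity).** $N(\varepsilon)$ is the least $T\ge1$ such that some learner, given $P_1,\dots,P_K$ and $T$ online target episodes, outputs $\hat\pi$ with $\mathbf E[V^\star-V^{\hat\pi}]\le\varepsilon$ on every target. Its computation is unrestricted.

Such a learner can simulate any form of pre-training and fine-tuning, so $N$ is a lower bound for all of them.

Fix any reference action $a_\circ$, and define the *action effects*
$$\Delta_k(y\mid s,a)=P_k(y\mid s,a)-P_k(y\mid s,a_\circ),\qquad \Delta=(\Delta_1,\dots,\Delta_K).$$
The target's action effect is $\Delta_h^\star(y\mid s,a)=\langle\alpha_h(y),\Delta(y\mid s,a)\rangle$.

**Definition 3 (Control capacity).** A nonnegative measure $\nu$ on $\mathcal S$ is an *$\varepsilon$-envelope* if
$$\sum_y\big(|\Delta_k(y\mid s,a)|-\nu(y)\big)_+\le\varepsilon\qquad\text{for all }k,s,a .$$
The control capacity $C(\varepsilon)$ is the least $C\ge1$ that is the total mass of an $\varepsilon$-envelope.

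**Example 1 (Low rank).** Among the rows of a rank-$d$ kernel, take $d$ that span the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, so their sum dominates every row. Hence $K$ sources of rank $d$ have $C(0)\le Kd$, whether or not they share features.

**Example 2 (Noisy dynamics).** Suppose $\sum_yP_k(y\mid s,a)^2/\mu(y)\le\chi$ for one distribution $\mu$ and all $k,s,a$. The inequality $(x-c)_+\le x^2/(4c)$ gives $C(\varepsilon)\le\chi/\varepsilon$. The rank and $C(0)$ can both be arbitrarily large.

**Example 3 (Sticky dynamics).** Let $\mathcal A\subset\mathcal S$ and $P(\cdot\mid s,a)=\frac12\delta_s+\frac12\delta_a$. Then $C(0)\le A/2$. The one-step action values are $\frac12u(s)+\frac12u(a)$ with $u$ arbitrary, so no low-dimensional features approximate them. A universal method therefore cannot work by approximating the target with a linear MDP.

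## 3 Representational Transfer from Arbitrary Source Tasks

In this section the sources are known when the features are built, as they are to the learner in Definition 2. Section 4 removes this knowledge.

### 3.1 The Algorithm

**The features.** Given an $\varepsilon'$-envelope $\nu$ of mass $C$, define the *score*
$$p(y\mid s,a)=\frac{\Delta(y\mid s,a)}{\max\{\nu(y),\|\Delta(y\mid s,a)\|_\infty\}}\in[-1,1]^K,\tag{1}$$
with $0/0=0$. A *block* at level $\varepsilon'$ is formed by drawing landmarks $y_1,\dots,y_m$ independently from $\nu/C$ and setting
$$\phi(s,a)=m^{-1/2}\big(p(y_1\mid s,a),\dots,p(y_m\mid s,a)\big)\in\mathbb R^{mK}.$$
The frozen feature $\hat\phi_h$ concatenates independent blocks: $J$ *bonus blocks* at level $\varepsilon_1$ with mass $C_1$, and $HJ$ *regression blocks* at level $\varepsilon_2$ with mass $C_2$. Blocks of the same kind at the same step use the same envelope.

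**The loss.** For a tolerance $\tau\in[0,1]$, let $\sigma(z)=\operatorname{sign}(z)(|z|-2\tau)_+$ and
$$\psi(x,x',Y)=\sigma(x-x')(x-Y)-\tau|\sigma(x-x')|-\tfrac12\sigma(x-x')^2 .$$
When $\tau=0$, this equals $\frac12[(x-Y)^2-(x'-Y)^2]$, so step 2 below is least squares over a ball.

The algorithm keeps lists $\Pi_h$ of policies for the first $h$ steps. Let $\rho_h$ be the average of $d_h^\pi$ over $\pi\in\Pi_h$.

> **Algorithm 1: Search** (horizon $L$, rewards). For $t=L-1,\dots,0$:
>
> 1. Collect $n$ episodes. In each, follow a random member of $\Pi_t$ to $s_t$, take a uniform action $a_t$, and then follow $\hat\pi_{t+1},\dots,\hat\pi_{L-1}$. Let $Z$ be the reward collected from the arrival at $s_{t+1}$ onward. Set $Y_a=A(\mathbf 1\{a_t=a\}-\mathbf 1\{a_t=a_\circ\})Z$ for each $a$.
> 2. Take an unused regression block $\phi$ of $\hat\phi_t$. Let $\widehat{\mathcal L}(w,v)$ be the sample mean of $\sum_a\psi(\langle w,\phi(s_t,a)\rangle,\langle v,\phi(s_t,a)\rangle,Y_a)$. Choose $\hat w\in\arg\min_{\|w\|_2\le W}\max_{\|v\|_2\le W}\widehat{\mathcal L}(w,v)$.
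> 3. Set $\hat\pi_t(s)\in\arg\max_a\{r_t(s,a)+\langle\hat w,\phi(s,a)\rangle\}$.

> **Algorithm 2: Deploy.** Let $\Pi_0$ contain the empty policy. For $h=0,\dots,H-2$:
>
> 1. For $j=1,\dots,J$, with $p$ the score of the bonus blocks of $\hat\phi_h$:
>    - Define $\Lambda_j(y)=I_K+\sum_{i<j}\sum_ap(y\mid s^i,a)p(y\mid s^i,a)^\top$ and $\beta_j(s,y)=\frac1{AK}\sum_a\|p(y\mid s,a)\|^2_{\Lambda_j(y)^{-1}}$.
>    - Take an unused bonus block, with landmarks $y_1,\dots,y_m$. Set $\hat b_j(s)=\min\{1,\frac\kappa m\sum_i\beta_j(s,y_i)\}$.
>    - Let $\pi^j$ be the output of Search with horizon $h$, with $r\equiv0$ and the single terminal reward $\hat b_j(s_h)$. Run $\pi^j$ once to obtain $s^j\sim d_h^{\pi^j}$.
> 2. Let $\Pi_{h+1}$ consist of each member of $\Pi_h$ followed by $a_\circ$, and each $\pi^j$ followed by a uniform action.
>
> Return the output of Search with horizon $H$ and the true rewards.

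Deploy evaluates scores only at landmarks, where they are rescaled coordinates of $\hat\phi_h$. It therefore sees states only through the frozen features and the rewards. The returned policy is greedy for the known reward plus a linear function of $\hat\phi_h$.

### 3.2 Main Result

**Theorem 1 (Frozen features are universal).** Let the sources be arbitrary and let $\varepsilon\in(0,1)$. In each case below there is a random feature map, depending only on the sources and on $H,\bar\alpha,\varepsilon$, with which Deploy achieves $\mathbf E[V^\star-V^{\hat\pi}]\le\varepsilon$ on every target.

**(a)** The feature dimension and the number of episodes are at most
$$\operatorname{poly}\Big(N\Big(\frac{\varepsilon}{416\,\bar\alpha KH^2}\Big),\ H,\ K,\ A,\ \bar\alpha,\ \frac1\varepsilon\Big),$$
for a universal polynomial.

**(b)** Suppose $N(\varepsilon')\le(N_0/\varepsilon')^q$ for all $\varepsilon'\in(0,1)$, where $N_0,q\ge1$. Then every regression can be taken to be least squares. The dimension, the number of episodes and the running time of Deploy are at most $(N_0\bar\alpha HKA/\varepsilon)^{O(q^2)}$.

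Running time counts each evaluation of a feature coordinate or reward as one operation. We do not claim that envelopes can be computed efficiently.

### 3.3 Proof Sketch

The proof passes through the control capacity. First, learnability forces it to be small.

**Theorem 2 (Small capacity is necessary).** For all sources and all $\varepsilon\in(0,1]$,
$$C(\varepsilon)\le258\,KA\,\varepsilon^{-2}N(\varepsilon/32).$$

If the capacity is large, many states have action effects with substantial disjoint parts. We hide an independent sign in each part, and an episode reveals at most one sign.

Second, small capacity suffices. We state this for approximate source models, which Section 4 needs. Suppose the blocks of $\hat\phi_h$ are built from a model $\hat P^h$ of the sources, using its action effects $\hat\Delta^h$ and its envelopes. Its error is
$$e_h(s)=\bar\alpha\sum_{k,a}\big\|\hat\Delta_k^h(\cdot\mid s,a)-\Delta_k(\cdot\mid s,a)\big\|_1\ \le\ 4\bar\alpha KA .$$
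Set
$$\eta=\frac{\varepsilon}{13H^2},\qquad\varepsilon_1=\frac\eta{\bar\alpha K},\qquad\kappa=\frac{3\bar\alpha^2A^3KC_1^2}{\eta^2}.$$
Let $J$ be the least positive integer with $2\kappa K\log(1+AJ)\le\eta J$, and let $M=\bar\alpha HJ$. Use either of the settings
$$\text{(a)}\ \ \tau=\eta,\ \ \varepsilon_2=\varepsilon_1;\qquad\qquad\text{(b)}\ \ \tau=0,\ \ \varepsilon_2=\varepsilon_1/\sqrt{168AM}.$$
Finally, with $c_0$ a large absolute constant, set $W=\bar\alpha C_2$ and
$$m=\Big\lceil\frac{168AW^2M+2\kappa^2\log(2A^H)}{\eta^2}\Big\rceil,\quad n=\Big\lceil\Big(\frac{c_0A^2KW^2M}{\eta^2}\Big)^2\Big\rceil,\quad\zeta=\frac{\eta^2}{672\,\bar\alpha KA^2M}.$$

**Theorem 3 (Small capacity is sufficient).** Suppose the target satisfies $\sup_\pi\mathbb E_\pi e_h(s_h)\le\zeta$ for all $h$. In either setting, Deploy achieves $\mathbf E[V^\star-V^{\hat\pi}]\le\varepsilon$. It uses $O(H^2Jn)$ episodes and features of dimension at most $2HJmK$.

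The difficulty is that an envelope misses mass $\varepsilon_1$, while $C(\varepsilon_1)$ may grow arbitrarily fast as $\varepsilon_1$ decreases. A bound that multiplies the missed mass by a power of the capacity or of the dimension can therefore be vacuous at every level. The missed mass must be charged with no such factor.

To do this, we compare the target with a truncated process. Let $\nu_h$ be the envelope of the bonus blocks at step $h$. Let $\mu^j$ be the law of $s_{h+1}$ under $\pi^j$ followed by a uniform action. The *rare* states are
$$U_h=\Big\{y:\ \sum_{j\le J}\mu^j(y)<\nu_h(y)\Big\}.$$
For $h\le H-2$, define a sub-stochastic kernel and its *leak*:
$$\tilde P_h(y\mid s,a)=\min\big\{P_h^\star(y\mid s,a),\ P_h^\star(y\mid s,a_\circ)+\bar\alpha\nu_h(y)\mathbf 1\{y\notin U_h\}\big\},\tag{2}$$
$$\ell_h(s,a)=1-\sum_y\tilde P_h(y\mid s,a).$$
Let $\tilde d_h^\pi\le d_h^\pi$ be the occupancy measures under these kernels, and let $\tilde{\mathbb E}_\pi$ denote integration against them. The next four lemmas hold under the hypotheses of Theorem 3.

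**Lemma 1 (Cover).** For all $\pi$ and $h<H$, $\tilde d_h^\pi\le M\rho_h$.

**Lemma 2 (Regression).** In any regression at step $t$, let $f(y)$ be the mean of $Z$ when the episode continues from $s_{t+1}=y$. Let $F(s,a)=\sum_y\Delta_t^\star(y\mid s,a)f(y)$. Then
$$\mathbf E\ \mathbb E_{s\sim\rho_t}\sum_a\big(|\langle\hat w,\phi(s,a)\rangle-F(s,a)|-3\tau\big)_+^2\le\eta^2/M .$$

**Lemma 3 (Policy search).** In any call to Search, let $\operatorname{Adv}_t$ be the advantage function of the returned policy, under the target dynamics and the rewards of that call. Then
$$\mathbf E\sup_\pi\sum_{t<L}\tilde{\mathbb E}_\pi\operatorname{Adv}_t(s_t,a_t)\le8H\eta .$$

**Lemma 4 (Leak).** For $h\le H-2$, $\ \mathbf E\sup_\pi\tilde{\mathbb E}_\pi\,\ell_h(s_h,a_h)\le(8H+5)\eta$.

In Lemma 2, only the error beyond $3\tau$ passes through the change of measure. Lemma 3 involves no earlier leaks, so errors do not compound across steps. Lemma 4 uses a separate $K$-dimensional elliptical potential at each next state, which accommodates arbitrary signed coefficients $\alpha_h(y)$. The proofs are in Appendix B.

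## 4 Failure of Pre-training without a Shared Default Action

Now the sources are unknown. We follow the protocol of Agarwal et al. (2023): the learner first queries the sources, then loses access to them and enters the target.

**Assumption 1 (Generative access and realizability).** During pre-training, the learner knows $d_0$ and can sample from $P_k(\cdot\mid s,a)$ for any $k,s,a$. It has a finite class $\mathcal M$ of $K$-tuples of Markov kernels that contains $(P_1,\dots,P_K)$.

The aim is a target cost independent of $\log|\mathcal M|$. Small capacity alone does not ensure this, because the target's choice among sources can steer it to states that pre-training cannot find.

**Theorem 4 (Lower bound for pre-training).** For all $H\ge4$ and $B\ge1$, there is a class $\mathcal M$ with $K=A=2$ and $\log_2|\mathcal M|=H-2+B$, all of whose members have $C(0)\le2$, such that the following holds. Every learner that uses at most $2^{H-4}$ source queries and $B/3$ target episodes has expected suboptimality at least $1/4$, for some sources in $\mathcal M$ and some target with $\bar\alpha=1$.

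### 4.1 Representational Transfer under a Shared Default Action

**Assumption 2 (Shared default action).** The sources and the target have the same kernel $P_\circ(\cdot\mid s)$ under $a_\circ$.

The kernel $P_\circ$ is arbitrary and unknown. The setting of Agarwal et al. (2023) satisfies this assumption once we add an action that quits to an absorbing state. Example 1, applied at each step, then gives $C(0)\le HKd+1$.

Suppose $N(\varepsilon')\le(N_0/\varepsilon')^q$ for all $\varepsilon'\in(0,1)$, with $N_0,q$ known. Let $\bar C(\cdot)$ be the resulting bound on $C(\cdot)$ from Theorem 2. Delete from $\mathcal M$ every model whose capacity violates this bound; the true model remains. Use setting (b) with $C_i=\bar C(\varepsilon_i)$ for $i=0,1,2$, where
$$\varepsilon_0=\zeta/(8\bar\alpha^2K^2AH).$$

> **Algorithm 3: Pre-train.** Let $\omega_0=d_0$. For $h=0,\dots,H-1$:
>
> 1. Draw $n_0$ independent samples with $s\sim\omega_h/\|\omega_h\|_1$, with $k$ and $a$ uniform, and with $y\sim P_k(\cdot\mid s,a)$. Let $\hat P^h\in\mathcal M$ maximize their likelihood.
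> 2. Let $\nu_h^0$ be an $\varepsilon_0$-envelope of $\hat P^h$ of mass $C_0$. Set $\omega_{h+1}=\omega_hP_\circ+\bar\alpha\nu_h^0$.
> 3. Build $\hat\phi_h$ from $\hat P^h$ as in Section 3.1.

To sample from $\omega_h$, choose one of its components in proportion to mass, draw a state from $d_0$ or the corresponding $\nu_t^0/C_0$, and apply $a_\circ$ until step $h$. This extends the cross-sampling of Agarwal et al. (2023): states that any source can produce are presented to all sources.

**Theorem 5 (Pre-training).** Suppose Assumptions 1 and 2 and the above bound on $N$ hold. With a suitable $n_0$, Algorithm 3 makes
$$(N_0\bar\alpha HKA/\varepsilon)^{O(q^2)}\log(2|\mathcal M|/\delta)$$
source queries. With probability at least $1-\delta$ over these queries, its features satisfy Theorem 1(b) for every target that starts from $d_0$ and obeys Assumption 2. The dimension and the number of target episodes do not depend on $\mathcal M$.

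## 5 Conclusion

Under the point-wise linear span, freezing the representation costs at most a polynomial, whatever the sources are. Control capacity determines when transfer is possible, and low rank is one way of making it small.

Three questions remain open. The first is the true exponent in the cost of freezing; our proof of Theorem 1(a) gives the tenth power of $N$, up to logarithms. The second is whether part (a) can be achieved in polynomial time. The third concerns a fixed initial distribution: our benchmark takes the worst case over $d_0$, and Theorem 2 relies on this.

# Appendices

## A Impossibility Results

### Proof of Theorem 2

Let $T=N(\varepsilon/32)$. In this proof, let $n=\lceil128T/\varepsilon^2\rceil\le129T/\varepsilon^2$. Suppose for a contradiction that $C(\varepsilon)>2KAn$.

**Finding disjoint effects.** Choose $KAn$ triples $(k,s,a)$ one at a time. At each stage, the point-wise maximum of the functions $|\Delta_k(\cdot\mid s,a)|$ chosen so far has mass at most $2KAn$, so it is not an $\varepsilon$-envelope. Choose next a triple whose excess over this maximum is more than $\varepsilon$.

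The triples are distinct. Some $n$ of them share the same $k$ and the same $a\ne a_\circ$. Call their states $x_1,\dots,x_n$, and put $D_i=\Delta_k(\cdot\mid x_i,a)$. Discarding the other triples can only increase each excess, so
$$\sum_y\max_{i\le n}|D_i(y)|>\varepsilon n .$$
Partition $\mathcal S$ into cells $S_1,\dots,S_n$ according to the least maximizing index. Define
$$g_j=\operatorname{sign}(D_j)\mathbf 1_{S_j},\qquad c_{ij}=\sum_yD_i(y)g_j(y).$$
Then $c_{ii}\ge0$, $\sum_ic_{ii}>\varepsilon n$, and $\sum_j|c_{ij}|\le2$ for each $i$.

Let $I$ be the set of $j$ with $\sum_i|c_{ij}|\le8/\varepsilon$. At most $\varepsilon n/4$ indices lie outside $I$, and each has $c_{jj}\le2$. Hence
$$\sum_{j\in I}c_{jj}\ge\varepsilon n/2 .$$

**The targets.** Use the dynamics $P_k$, with $d_0$ uniform on the $x_i$. Draw independent uniform signs $\theta_j$, and set
$$u_0=\tfrac14\Big(1+\sum_{j\in I}\theta_jg_j\Big)\in[0,\tfrac12].$$
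Let $r_0$ equal $1/2$ on the actions $a$ and $a_\circ$, and $0$ on the others. All later rewards are zero. The other actions are never better than $a_\circ$. At $x_i$, action $a$ gains $X_i/4$ over $a_\circ$, where $X_i=\sum_{j\in I}c_{ij}\theta_j$.

**The optimal gain.** Each $X_i$ is symmetric. For $i\in I$, we have $\mathbf E|X_i|\ge\mathbf E[\theta_iX_i]=c_{ii}$. So the optimal policy gains, over always playing $a_\circ$,
$$\frac1{4n}\sum_i\mathbf E(X_i)_+=\frac1{8n}\sum_i\mathbf E|X_i|\ge\frac\varepsilon{16}.$$

**The learner's gain.** In each episode, reveal the sign $\theta_j$ of the cell that contains $s_1$. Nothing else in the episode depends on $\theta$. Given the transcript, at most $T$ signs are known, and the others remain independent and uniform. The learner's expected gain is therefore at most
$$\frac1{4n}\,\mathbf E\sum_i\big|\mathbf E[X_i\mid\text{transcript}]\big|\le\frac1{4n}\cdot T\cdot\frac8\varepsilon\le\frac\varepsilon{64}.$$
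Its suboptimality, averaged over $\theta$, is at least $3\varepsilon/64>\varepsilon/32$. This contradicts the definition of $T$. ∎

**Remark 1 (Known rewards).** Suppose states are pairs $(y,b)$, and every source draws the bit $b$ uniformly and independently of $y$. Then the functions $g_j$ do not depend on $b$. If $H,\bar\alpha\ge2$, replace $u_0$ by the known reward $r_1((y,b),\cdot)=b/2$, and take
$$\alpha_{k;0}(y,b)=1+(2b-1)\sum_{j\in I}\theta_jg_j(y).$$
This defines a Markov kernel with the same expected rewards as before. Each episode still reveals at most one sign. Thus Theorem 2, and with it Theorem 1, holds for such sources even when $N$ ranges only over targets with $u\equiv0$.

### Proof of Theorem 4

Let $L=H-2$ and $\mathcal A=\{0,1\}$. The states are the binary strings of length at most $L$, the pairs $(z,i)\in\{0,1\}^L\times[B]$, and two absorbing states *good* and *bad*. Models are indexed by $(z^\star,x)\in\{0,1\}^L\times\{0,1\}^B$ and behave as follows.

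- At a string of length less than $L$, source 1 appends 0 and source 2 appends 1, whatever the action.
- At a string $z$ of length $L$, both move to $(z,i)$ with $i$ uniform.
- At $(z,i)$, both move to *good* if $z=z^\star$ and $a=x_i$, and to *bad* otherwise.

Action effects are supported on the two absorbing states, so $C(0)\le2$. The target starts at the empty string. At each of the first $L$ steps it uses the source that appends the next bit of $z^\star$, and afterwards it uses source 1. It pays 1 for arriving at *good* on the last step. Thus $\bar\alpha=1$ and $V^\star=1$.

Draw $(z^\star,x)$ uniformly, and fix the learner's internal randomness. Run its pre-training against modified sources in which every pair leads to *bad*. The pairs it queries involve at most $2^L/4$ strings. With probability at least $3/4$, independently of $x$, the string $z^\star$ is not among them. In that case the actual pre-training transcript is the same, and it reveals nothing about $x$.

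Each target episode reveals at most one bit of $x$. So at least two thirds of the bits remain uniform, and the output policy errs on each of these with probability $1/2$. Its expected suboptimality is at least $\frac34\cdot\frac23\cdot\frac12=\frac14$. ∎

## B Proofs for the Deployment Phase

Fix the target and the models $\hat P^h$. The run up to any moment depends only on the blocks used so far, so an unused block is independent of it.

### B.1 Properties of the scores

Fix a step and omit its index. Let $p$ be the score (1) built from $\hat\Delta$ and an $\varepsilon'$-envelope $\nu$ of $\hat P$. Define
$$G(y\mid s,a)=\nu(y)\langle\alpha(y),p(y\mid s,a)\rangle .$$
Then
$$|G(y\mid s,a)|\le\bar\alpha\nu(y),\tag{3}$$
$$\|G(\cdot\mid s,a)-\Delta^\star(\cdot\mid s,a)\|_1\le\bar\alpha K\varepsilon'+e(s),\tag{4}$$
$$\sum_{y,a}\big(|G(y\mid s,a)|-|\Delta^\star(y\mid s,a)|\big)_+\le e(s).\tag{5}$$

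Inequality (3) follows from $\|p\|_\infty\le1$. For the others, write $G=g\,\langle\alpha,\hat\Delta\rangle$, where $g=\nu/\max\{\nu,\|\hat\Delta\|_\infty\}\in[0,1]$. Point-wise,
$$|G-\langle\alpha,\hat\Delta\rangle|\le\bar\alpha\big(\|\hat\Delta\|_\infty-\nu\big)_+\le\bar\alpha\sum_k\big(|\hat\Delta_k|-\nu\big)_+ ,$$
and the right side sums over $y$ to at most $\bar\alpha K\varepsilon'$. Also $\sum_{y,a}|\langle\alpha,\hat\Delta\rangle-\Delta^\star|\le e(s)$. These two facts give (4). The second, together with $g\le1$, gives (5).

### B.2 Proof of Lemma 1

We show by induction that $\tilde d_h^\pi\le\bar\alpha\sum_{\pi'\in\Pi_h}d_h^{\pi'}$. This holds at $h=0$. By (2), and because $\tilde d_h^\pi$ has mass at most 1,
$$\tilde d_{h+1}^\pi(y)\le\sum_s\tilde d_h^\pi(s)P_h^\star(y\mid s,a_\circ)+\bar\alpha\nu_h(y)\mathbf 1\{y\notin U_h\}.$$
By induction, the first term is at most $\bar\alpha$ times the total occupancy at $y$ of the members of $\Pi_h$ followed by $a_\circ$. By the definition of $U_h$, the second is at most $\bar\alpha\sum_j\mu^j(y)$. These policies together form $\Pi_{h+1}$. The lemma follows since $|\Pi_h|=1+hJ\le HJ$. ∎

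### B.3 Proof of Lemma 2

Condition on the run before this regression. This fixes $\rho_t$ and $f:\mathcal S\to[0,1]$. Since $a_t$ is uniform, $\mathbb E[Y_a\mid s_t=s]=F(s,a)$.

**A good linear head.** Let $w^\star=C_2m^{-1/2}(f(y_i)\alpha_t(y_i))_{i\le m}$, so that $\|w^\star\|_2\le W$. For each $(s,a)$, the number $\langle w^\star,\phi(s,a)\rangle$ is an average of $m$ independent terms bounded by $W$. Their mean is $Gf(s,a):=\sum_yG(y\mid s,a)f(y)$.

Put $\xi=(\bar\alpha K\varepsilon_2-\tau)_+$ and
$$\iota(s,a)=\xi+e_t(s)+|\langle w^\star,\phi(s,a)\rangle-Gf(s,a)|.$$
By (4),
$$|\langle w^\star,\phi\rangle-F|\le\tau+\iota .\tag{6}$$
Write $\|g\|_\rho^2=\mathbb E_{s\sim\rho_t}\sum_ag(s,a)^2$. Since $\rho_t$ is a mixture of occupancy measures, $\mathbb E_{\rho_t}e_t^2\le4\bar\alpha KA\zeta$. Hence
$$\mathbf E\|\iota\|_\rho^2\le3A\big(\xi^2+4\bar\alpha KA\zeta+W^2/m\big).\tag{7}$$

**Uniform convergence.** Given the block, let $\mathcal L$ be the expectation of $\widehat{\mathcal L}$. Let $D=\sup_{w,v}|\widehat{\mathcal L}-\mathcal L|$, over the two balls of radius $W$. We have $\|\phi\|_2\le\sqrt K$ and $|Y_a|\le A$. On $[-\sqrt KW,\sqrt KW]^2$, the map $\psi(\cdot,\cdot,Y_a)$ is $O(A\sqrt KW)$-Lipschitz and vanishes at the origin.

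We use the vector-contraction inequality (Maurer, 2016). Composing a class of $\mathbb R^2$-valued functions with $\lambda$-Lipschitz maps gives Rademacher complexity at most $\sqrt2\lambda$ times the sum of the complexities of the two coordinate classes. Each coordinate class here is linear and has complexity at most $\sqrt KW/\sqrt n$. Symmetrizing and summing over actions gives
$$\mathbf ED=O(A^2KW^2/\sqrt n).\tag{8}$$

**The minimizer.** By (6), for any $v$, the integrand of $\mathcal L(w^\star,v)$ is at most $|\sigma|\iota-\sigma^2/2\le\iota^2/2$.

Let $z=\langle\hat w-w^\star,\phi\rangle$, and note that $\sigma(z)z-2\tau|\sigma(z)|=\sigma(z)^2$. By (6), the integrand of $\mathcal L(\hat w,w^\star)$ is at least
$$\tfrac12\sigma(z)^2-|\sigma(z)|\iota\ \ge\ \tfrac14\sigma(z)^2-\iota^2 .$$
The choice of $\hat w$ gives $\mathcal L(\hat w,w^\star)\le\max_v\mathcal L(w^\star,v)+2D$. Therefore
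$$\|\sigma(z)\|_\rho^2\le6\|\iota\|_\rho^2+8D .$$
Finally, $|\langle\hat w,\phi\rangle-F|\le3\tau+|\sigma(z)|+\iota$. So the quantity in the lemma is at most
$$14\,\mathbf E\|\iota\|_\rho^2+16\,\mathbf ED\ \le\ 42A\xi^2+168\bar\alpha KA^2\zeta+\frac{42AW^2}m+16\,\mathbf ED,$$
by (7). By (8) and the parameter choices, each of the four terms is at most $\eta^2/(4M)$. Here $\xi=0$ in setting (a), and $\xi^2=\eta^2/(168AM)$ in setting (b). ∎

An optimization error of $1/\sqrt n$ in step 2 of Search changes only the constant $c_0$.

### B.4 Proof of Lemma 3

The action-value function of the returned policy at step $t$ is
$$r_t(s,a)+F(s,a)+\sum_yP_t^\star(y\mid s,a_\circ)f(y).$$
The last term does not depend on $a$. Since $\hat\pi_t$ is greedy,
$$\operatorname{Adv}_t(s,a)\le2\max_{a'}|\langle\hat w,\phi(s,a')\rangle-F(s,a')|\le6\tau+2\sqrt{R(s)},$$
where $R(s)$ is the sum over actions in Lemma 2. Cauchy–Schwarz and Lemma 1 give, for every $\pi$,
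$$\tilde{\mathbb E}_\pi\operatorname{Adv}_t\le6\tau+2\sqrt{M\,\mathbb E_{\rho_t}R}.$$
By Lemma 2 and Jensen's inequality, the right side has expectation at most $8\eta$. Sum over $t$. ∎

### B.5 Proof of Lemma 4

Fix $h$, and let $\nu,p,G$ refer to its bonus blocks. Write $U=U_h$. For $j\le J+1$, define the exact bonus
$$b_j(s)=\min\big\{1,\ \kappa\,\mathbb E_{y\sim\nu/C_1}\beta_j(s,y)\big\}.$$
We have $\beta_j\in[0,1]$, and $b_j$ is nonincreasing in $j$.

**Step 1: The bonus controls the leak.** By (2) and (3),
$$\ell_h(s,a)=\sum_y\big(\Delta^\star(y\mid s,a)-\bar\alpha\nu(y)\mathbf 1\{y\notin U\}\big)_+\le\|(\Delta^\star-G)(\cdot\mid s,a)\|_1+\sum_{y\in U}|G(y\mid s,a)| .$$
Let $\Xi=\sum_{y\in U}\nu(y)\|\alpha(y)\|^2_{\Lambda_{J+1}(y)}$. Apply Cauchy–Schwarz first in $\mathbb R^K$ and then over $y$. This gives
$$\sum_{y\in U}|G(y\mid s,a)|\le\sqrt{\Xi\cdot C_1AK\cdot\mathbb E_{y\sim\nu/C_1}\beta_{J+1}(s,y)} .$$
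If $b_{J+1}(s)<1$, the last expectation is less than $1/\kappa$. Otherwise $\ell_h(s,a)\le1=b_{J+1}(s)$. Using (4), in both cases
$$\ell_h(s,a)\le\eta+e_h(s)+\sqrt{\Xi C_1AK/\kappa}+b_{J+1}(s).\tag{9}$$

**Step 2: The weight on rare states.** Expand $\Lambda_{J+1}$, use $\nu\langle\alpha,p\rangle^2\le\bar\alpha|G|$, and apply (5):
$$\Xi\le\bar\alpha^2C_1+\bar\alpha\sum_je_h(s^j)+\bar\alpha\sum_{y\in U}\sum_{j,a}|\Delta^\star(y\mid s^j,a)| .$$
We have $\sum_a|\Delta^\star(y\mid s,a)|\le A\sum_aP_h^\star(y\mid s,a)$. So, given the run just before $s^j$ is drawn, $\sum_a|\Delta^\star(y\mid s^j,a)|$ has mean at most $A^2\mu^j(y)$.

The event $y\in U$ implies $\sum_{i\le j}\mu^i(y)<\nu(y)$, and the latter event is determined before $s^j$ is drawn. Moreover, on every run,
$$\sum_j\mu^j(y)\,\mathbf 1\Big\{\sum_{i\le j}\mu^i(y)<\nu(y)\Big\}\le\nu(y).$$
Since $J\zeta\le1$, it follows that
$$\mathbf E\,\Xi\le\bar\alpha^2C_1+\bar\alpha J\zeta+\bar\alpha A^2C_1\le3\bar\alpha^2A^2C_1 .$$
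By the choice of $\kappa$, the square root in (9) has expectation at most $\eta$.

**Step 3: Landmarks approximate the bonus under all policies.** Let $\gamma_j=\sup_\pi\mathbb E_\pi|\hat b_j-b_j|(s_h)$. Condition on the run before the $j$-th bonus block is used. Then $|\hat b_j-b_j|(s)\le\kappa|X(s)|$, where $X(s)$ is a centered average of $m$ independent variables in $[0,1]$.

Every policy satisfies $d_h^\pi\le A^Hd_h^{\rm unif}$, where unif is the policy that takes uniform actions. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$\exp\Big(\lambda\,\mathbf E\sup_\pi\mathbb E_\pi|X|\Big)\le A^H\,\mathbf E\,\mathbb E_{\rm unif}\,e^{\lambda|X|}\le2A^He^{\lambda^2/(8m)} .$$
Optimizing over $\lambda$ yields $\mathbf E\gamma_j\le\kappa\sqrt{\log(2A^H)/(2m)}\le\eta/2$.

**Step 4: The bonus becomes small.** For each $y$,
$$\det\Lambda_{j+1}(y)\ge(1+\beta_j(s^j,y))\det\Lambda_j(y),\qquad\det\Lambda_{J+1}(y)\le(1+AJ)^K .$$
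The first inequality uses $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$. The second uses $\operatorname{tr}\Lambda_{J+1}(y)\le K(1+AJ)$. Since $x\le2\log(1+x)$ on $[0,1]$, averaging over $y$ gives
$$\sum_{j\le J}b_j(s^j)\le2\kappa K\log(1+AJ)\le\eta J .\tag{10}$$

Let $V_t\ge0$ be the value functions of $\pi^j$ for the terminal reward $V_h=\hat b_j$. Since $\tilde P_t\le P_t^\star$, every $\pi$ satisfies
$$\tilde{\mathbb E}_\pi\hat b_j(s_h)-\mathbb E_{\pi^j}\hat b_j(s_h)=\sum_{t<h}\big(\tilde{\mathbb E}_\pi V_{t+1}(s_{t+1})-\tilde{\mathbb E}_\pi V_t(s_t)\big)\le\sum_{t<h}\tilde{\mathbb E}_\pi\operatorname{Adv}_t .$$
Replacing $\hat b_j$ by $b_j$ on the left costs at most $2\gamma_j$, because $\tilde d_h^\pi\le d_h^\pi$. Also $s^j\sim d_h^{\pi^j}$ given the past. Lemma 3 and Step 3 therefore give
$$\mathbf E\sup_\pi\tilde{\mathbb E}_\pi b_j(s_h)\le\mathbf E\,b_j(s^j)+\eta+8H\eta .$$
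Average over $j$, and use $b_{J+1}\le b_j$ and (10). This gives
$$\mathbf E\sup_\pi\tilde{\mathbb E}_\pi b_{J+1}(s_h)\le(8H+2)\eta .$$
Insert this bound, Step 2 and $\zeta\le\eta$ into (9). ∎

## C Proof of Main Theorems

### Proof of Theorem 3

Let $\pi$ be an optimal policy, and let $g_t=V_t^\pi-V_t^{\hat\pi}\le1$, so that $g_H=0$. Then
$$g_t(s)=\mathbb E_{a\sim\pi_t(s)}\big[\operatorname{Adv}_t(s,a)+P_t^\star g_{t+1}(s,a)\big].$$
For $t\le H-2$, we have $P_t^\star g_{t+1}\le\tilde P_tg_{t+1}+\ell_t$. Unrolling gives
$$V^\star-V^{\hat\pi}\le\sum_{t<H}\tilde{\mathbb E}_\pi\operatorname{Adv}_t+\sum_{t\le H-2}\tilde{\mathbb E}_\pi\ell_t .$$
By Lemmas 3 and 4, the expectation is at most
$$8H\eta+(H-1)(8H+5)\eta\le13H^2\eta=\varepsilon .$$

There are at most $(H-1)J+1\le HJ$ calls to Search. Each uses at most $Hn$ episodes and at most one regression block per step. This gives the stated episode count and dimension. ∎

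### Proof of Theorem 1

Take $\hat P^h$ to be the true sources, so that $e_h\equiv0$, and take $C_i=C(\varepsilon_i)$. Up to logarithms and polynomial factors in $H,K,A,\bar\alpha,1/\varepsilon$, we have $J=O(C_1^2)$ and $n=O(C_1^4C_2^4)$. The block size $m$ is also polynomial.

For (a), use setting (a). Then $C_1=C_2=C(\varepsilon_1)$, which Theorem 2 bounds in terms of $N(\varepsilon_1/32)=N(\varepsilon/(416\bar\alpha KH^2))$. Apply Theorem 3.

For (b), use setting (b), and write $\Gamma=N_0\bar\alpha HKA/\varepsilon\ge2$. Theorem 2 gives $C_1\le\Gamma^{O(q)}$, and hence $1/\varepsilon_2\le\Gamma^{O(q)}$. A second application gives $C_2\le\Gamma^{O(q^2)}$. Apply Theorem 3. Deploy evaluates linear heads, inverts $K\times K$ matrices, and solves least-squares problems over a ball to accuracy $1/\sqrt n$. All of these take polynomial time. ∎

### Proof of Theorem 5

We use the standard maximum-likelihood guarantee (Agarwal et al., 2020, Theorem 21). Given $n_0$ i.i.d. input–output pairs and a finite class $\mathcal M$ of conditional distributions containing the true one, with probability at least $1-\delta$ the maximizer satisfies
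$$\mathbb E_x\|\hat P(\cdot\mid x)-P(\cdot\mid x)\|_1^2=O\big(\log(|\mathcal M|/\delta)/n_0\big).$$

Apply this at each step with $x=(k,s,a)$, conditionally on the earlier steps. We have $\|\omega_h\|_1\le\bar\alpha HC_0$ and
$$e_h(s)\le\bar\alpha A\sum_{k,a}\|\hat P_k^h(\cdot\mid s,a)-P_k(\cdot\mid s,a)\|_1 .$$
So for some $n_0=O\big((\bar\alpha A^2HC_0/\varepsilon_0)^2\log(2H|\mathcal M|/\delta)\big)$, with probability at least $1-\delta$,
$$\sum_s\omega_h(s)e_h(s)\le\bar\alpha K\varepsilon_0\qquad\text{for all }h.\tag{11}$$

Assume (11), and fix any target that starts from $d_0$ and obeys Assumption 2. Define
$$P_h'(y\mid s,a)=\min\{P_h^\star(y\mid s,a),\ P_\circ(y\mid s)+\bar\alpha\nu_h^0(y)\}.$$
For a policy $\pi$, let $d_h'\le d_h^\pi$ be its occupancy measures under these kernels. The recursion for $\omega_h$ gives $d_h'\le\omega_h$ by induction.

By (3) and (4) at level $\varepsilon_0$, the kernel $P_h'$ loses mass at most $\bar\alpha K\varepsilon_0+e_h(s)$ at $(s,a)$. By (11), the measure $d_h^\pi-d_h'$ therefore has mass at most $2h\bar\alpha K\varepsilon_0$. Using $e_h\le4\bar\alpha KA$ and $h\le H-1$,
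$$\mathbb E_\pi e_h(s_h)\le\bar\alpha K\varepsilon_0+4\bar\alpha KA\cdot2h\bar\alpha K\varepsilon_0\le8\bar\alpha^2K^2AH\varepsilon_0=\zeta .$$
Thus Theorem 3 applies, with the same costs as in Theorem 1(b).

Finally, $1/\varepsilon_0\le\Gamma^{O(q)}$, so $C_0\le\Gamma^{O(q^2)}$. Each of the $Hn_0$ samples takes at most $H$ source queries, which gives the stated query bound. ∎
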